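\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\V}{\mathcal V}
\newcommand{\W}{\mathcal W}
\newcommand{\Xopt}{\X_{opt}}
\newcommand{\Xlsi}{\X_{LSI}}
\newcommand{\Xirr}{\X_{IRR}}
\newcommand{\eopt}{\epsilon_{opt}}
\newcommand{\evsm}{\epsilon_{vsm}}
\newcommand{\Dh}{\widehat D}
\newcommand{\Db}{\overline D}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\rel}{rel}
\DeclareMathOperator{\range}{range}

\title{The Exact Worst Case of LSI,\\ and a Guarantee for Iterative Residual Rescaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
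\maketitle

\begin{abstract}
We study how far the subspace computed by \emph{Latent Semantic Indexing} (LSI) can lie from the subspace that best reproduces topic-based similarities. Ando and Lee (2001) bounded the largest angle between the two. Under their hypothesis, we determine the whole set of attainable angles: their tangents are the singular values of a contraction, scaled on one side by the noise spectrum and on the other by the inverse signal spectrum. This gives the exact worst case of each angle and of each unitarily invariant norm of the tangents, for every topic model. We then prove an angle bound for \emph{Iterative Residual Rescaling} (IRR), the generalization of LSI with scaling factor $q$. For single-topic documents, IRR replaces the non-uniformity of the topic distribution by its $(q+1)$th root, and this exponent is optimal.
\end{abstract}

\section{Introduction}

\paragraph{Background}
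LSI \cite{Deerwester} represents documents by projecting them onto the leading left singular vectors of the term-document matrix. To explain when this helps, Ando and Lee \cite{AL} defined an \emph{optimum subspace}, in which inner products come closest to the true topic-based similarities. Their main theorem bounds the largest angle between the LSI subspace and the optimum. The bound is proportional to a measure of the \emph{non-uniformity} of the distribution of documents over topics. They went on to argue, informally and by experiment, that Ando's IRR algorithm \cite{Ando00} compensates for non-uniformity.

General perturbation theory gives better bounds on the largest angle (Section~\ref{sec:related}). But there are as many angles as dimensions, and a bound on the largest treats every topic as though it were the smallest one. Such bounds also say nothing about IRR.

\paragraph{Contributions}
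Our main result replaces the Ando--Lee inequality by an exact description. With no additional hypothesis, we characterize the vectors of angles that are compatible with given singular values of the data inside and outside the optimum subspace (Theorems~\ref{thm:main} and~\ref{thm:converse}). Every valid bound in terms of these two spectra is therefore a consequence of the characterization. We read off the worst case of each individual angle and a sharp multiplicative bound on all of them together (Corollary~\ref{cor:bounds}).

We also extend the analysis from LSI to IRR with any scaling factor (Theorem~\ref{thm:irr}). For single-topic documents, we find the exact power of the non-uniformity that governs how much noise IRR tolerates (Theorem~\ref{thm:root}). Proofs are in the appendix.

\paragraph{Notational conventions}
Matrices are real. We write $s_i(A)$ for the $i$th largest singular value of $A$, taken to be zero beyond the rank, and $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms. A \emph{contraction} is a matrix with $\|A\|\le1$. The symbols $\preceq$ and $\prec$ refer to the positive semidefinite order, $|x|$ is Euclidean length, and $P_\X$ is the orthogonal projection onto $\X$.

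\section{Analyzing LSI}

\subsection{Topics and the optimum subspace}

We work in the framework of \cite{AL}. A collection of $n$ documents has an arbitrary term-document matrix $D=[d_1\cdots d_n]\in\mathbb R^{m\times n}$. A \emph{topic model} consists of $k<n$ topics and relevance scores with $\sum_t\rel(t,d)^2=1$ for each document $d$. It defines the true similarities and the topic \emph{dominances}
$$S[d,d']=\sum_t\rel(t,d)\rel(t,d'),\qquad \Delta_t^2=\sum_d\rel(t,d)^2,$$
numbered so that $\Delta_1\ge\dots\ge\Delta_k$. The documents are \emph{single-topic} if all scores are $0$ or $1$. In that case $\Delta_t^2$ counts the documents on topic $t$.

The optimum subspace $\Xopt$ minimizes $\|S-D^TP_\X D\|$ over $\X\subseteq\range(D)$, with ties resolved in favor of smaller dimension. The minimum is the \emph{optimum error} $\eopt$, while $\evsm=\|S-D^TD\|$ is the \emph{input error}.

\subsection{The Ando--Lee bound}

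Let $\X$ be a subspace of dimension $h\ge1$; the case of interest is $\X=\Xopt$. Split the data into a signal $\Dh=P_\X D$ and a noise $\Db=D-\Dh$, and put
$$\tau_i=s_i(\Dh),\qquad \beta_i=s_i(\Db).$$
For $\X=\Xopt$, Ando and Lee show that $\tau_i$ approximates $\Delta_i$ and that $|\beta_1^2-\evsm|\le\eopt$. Their quantities $\widehat\Delta_{max}$, $\widehat\Delta_{min}$ and $\widehat\epsilon_{vsm}$ are our $\tau_1$, $\tau_h$ and $\beta_1^2$.

Let $\Xlsi$ be the span of the first $h$ left singular vectors of $D$. Let $\theta_1\ge\dots\ge\theta_h$ be the canonical angles between $\Xlsi$ and $\X$, and let $\Theta=\diag(\theta_1,\dots,\theta_h)$. The main theorem of \cite{AL} states that if $\X=\Xopt$ and $\tau_h>\beta_1$, then
\begin{equation}\label{eq:AL}
\tan\theta_1\le\frac{\tau_1}{\tau_h}\cdot\frac{\beta_1/\tau_h}{1-(\beta_1/\tau_h)^2}.
\end{equation}
The factor $\tau_1/\tau_h$ is their measure of non-uniformity.

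\subsection{The attainable angles}

For an $h$-by-$h$ matrix $\Gamma$, define
$$Z(\Gamma)=\diag(\beta_1,\dots,\beta_h)\;\Gamma\;\diag(\tau_h^{-1},\dots,\tau_1^{-1}).$$
Our main theorem says that these matrices account for everything LSI can do.

\begin{theorem}\label{thm:main}
Let $D$ be any matrix and $\X$ any $h$-dimensional subspace with $\tau_h>\beta_1$. Then $\Xlsi$ is uniquely determined, and there is a contraction $\Gamma$ such that
$$\tan\theta_i=s_i(Z(\Gamma))\qquad(i=1,\dots,h).$$
\end{theorem}

Intuitively, $\Gamma$ records which noise directions act on which signal directions, and how strongly. A noise direction of strength $\beta_i$ that acts fully on a signal direction of strength $\tau_j$ tilts it by a slope of $\beta_i/\tau_j$. The theorem shows that interaction among the directions produces nothing beyond this linear rule, even when $\beta_1$ is arbitrarily close to $\tau_h$.

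One might hope that the optimality of $\Xopt$, or the structure of the topics, would exclude some choices of $\Gamma$. The next result shows that it does not. Its restriction $g\le n-h$ on the rank of the noise holds automatically whenever $\X\subseteq\range(D)$.

\begin{theorem}\label{thm:converse}
Let $S$ be any $n$-by-$n$ positive semidefinite matrix, for instance the similarity matrix of any topic model. Let $\tau_1^2\ge\dots\ge\tau_h^2$ be its nonzero eigenvalues. Let $1\le g\le n-h$ and $\tau_h>\beta_1\ge\dots\ge\beta_g>0$, with $\beta_i=0$ for $i>g$. For every $h$-by-$h$ contraction $\Gamma$, there are a matrix $D\in\mathbb R^{(h+g)\times n}$ and an $h$-dimensional subspace $\X$ such that
$$D^TP_\X D=S,\qquad s_i(\Db)=\beta_i\ \ (i\ge1),\qquad \tan\theta_i=s_i(Z(\Gamma))\ \ (1\le i\le h).$$
If $\|\Gamma\|<1$, then $\X$ is the unique optimum subspace, $\eopt=0$, and $\evsm=\beta_1^2$.
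\end{theorem}

Questions about the worst case of LSI thus become questions about singular values of products, whose answers are classical.

\begin{corollary}\label{cor:bounds}
If $\tau_h>\beta_1$, then for $1\le l\le h$ and every unitarily invariant norm $\|\cdot\|_{ui}$,
\begin{align}
\tan\theta_l&\le\min_{1\le i\le l}\frac{\beta_i}{\tau_{h-l+i}},\label{eq:each}\\
\prod_{i=1}^l\tan\theta_i&\le\prod_{i=1}^l\frac{\beta_i}{\tau_{h+1-i}},\label{eq:prod}\\
\|\tan\Theta\|_{ui}&\le\Big\|\diag\Big(\frac{\beta_1}{\tau_h},\frac{\beta_2}{\tau_{h-1}},\dots,\frac{\beta_h}{\tau_1}\Big)\Big\|_{ui}.\label{eq:ui}
\end{align}
For every $S$ and $\beta$ as in Theorem~\ref{thm:converse}, each right side is the supremum of the left side over all $D$ with $\X=\Xopt$, $\eopt=0$ and noise spectrum $\beta$.
\end{corollary}

For $l=1$ we get $\tan\theta_1\le\beta_1/\tau_h$, so both extra factors in \eqref{eq:AL} can be deleted. For fixed noise and a fixed smallest topic, enlarging the other topics leaves the worst largest angle unchanged and can only improve the bounds on the rest. For example, take the topic sizes $(46,4)$ used in the experiments of \cite{AL}, with $\eopt=0$ and $\evsm=1$. Then \eqref{eq:AL} allows both angles to be about $66^\circ$. The true worst case is about $26.6^\circ$ for the first and $8.4^\circ$ for the second.

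The hypothesis marks a real threshold. If $\beta_1>\tau_h$ and the rows of $\Dh$ are orthogonal to those of $\Db$, then $DD^T$ is block diagonal and $\theta_1=90^\circ$. So the worst largest angle jumps from $45^\circ$ to $90^\circ$ as $\beta_1$ passes $\tau_h$. Note also that all our sharpness statements concern arbitrary real matrices, the class for which \eqref{eq:AL} is stated. We do not impose nonnegative entries or unit-length columns.

\subsection{Related work: bounds for singular subspaces}\label{sec:related}

The analyses of LSI by Papadimitriou et al.\ \cite{PRTV} and Azar et al.\ \cite{Azar} assume a generative model. We focus here on deterministic results, which are closer to ours.

The removal of the factor $\tau_1/\tau_h$ is not itself new. Wedin's theorem \cite{Wedin} gives $\sin\theta_1\le\beta_1/\tau_h$. Indeed, if $U\Sigma V^T$ is the rank-$h$ truncated SVD of $D$, then $(I-P_\X)U=\Db V\Sigma^{-1}$. This identity yields versions of \eqref{eq:each}--\eqref{eq:ui} with sines in place of tangents. Corollary~\ref{cor:bounds} shows that those versions are not sharp, except where they vanish.

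The closest result we know is the relative $\tan2\Theta$ theorem of Grubi\v si\'c, Kostrykin, Makarov and Veseli\'c \cite[Theorem 4.2]{GKMV}, which builds on \cite{DK,MS}. Applied to $DD^T$, it gives $\tan2\theta_1\le2\tau_h\beta_1/(\tau_h^2-\beta_1^2)$. This is equivalent to the case $l=1$ of \eqref{eq:each}, so that case should be credited to them. Their theorem concerns only the largest angle. To our knowledge, the characterization of all the angles is new, as are the remaining sharp bounds in Corollary~\ref{cor:bounds}.

Cai and Zhang \cite{CZ} give rate-optimal bounds on $\sin\Theta$ in the spectral and Frobenius norms. Baranov and Motovilov \cite{BM} bound $\tan\Theta$ in unitarily invariant norms by an off-diagonal block divided by a spectral gap. These bounds use the coupling between $\Dh$ and $\Db$ as a further input, and can be smaller on a particular matrix when it is known to be weak. They do not determine the attainable angles.

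\section{IRR: Taking roots of non-uniformity}

Non-uniformity still matters when the noise is measured \emph{per document}, since small deviations in the many documents of a large topic can add up to $\beta_1>\tau_h$. We now show how rescaling counteracts this.

\subsection{The algorithm}

IRR \cite{Ando00,AL} has a scaling factor $q\ge0$ and starts from the residuals $r_i=d_i$. In step $j$ it chooses a first left singular vector $b_j$ of
$$R=\big[\,|r_1|^qr_1\ \cdots\ |r_n|^qr_n\,\big],$$
and then removes from each $r_i$ its component along $b_j$. If $D$ has rank at least $h$, then $h$ steps produce orthonormal vectors, whose span we call $\Xirr$. The choice $q=0$ gives LSI. Our results hold however ties are broken.

\subsection{A bound for every scaling factor}

The natural norm for IRR is $\ell_p$ with $p=2q+2$. Define
$$\err_p(\X)=\Big(\sum_i\dist(d_i,\X)^p\Big)^{1/p},\qquad
\sig_p(\X)=\min_{x\in\X,\,|x|=1}\Big(\sum_i|x^Td_i|^p\Big)^{1/p}.$$
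For $q=0$ these equal $\|\Db\|_F$ and $\tau_h$. Let $c_h=\prod_{g=1}^h(1+\sqrt{g+1})$.

\begin{theorem}\label{thm:irr}
Let $D$ have rank at least $h$, and let $q\ge0$ and $p=2q+2$. For every $h$-dimensional subspace $\X$, we have $\err_p(\Xirr)\le c_h\err_p(\X)$. Moreover, if $\sig_p(\X)>0$, then
$$\|\sin\Theta(\Xirr,\X)\|\le(c_h+1)\,\frac{\err_p(\X)}{\sig_p(\X)}.$$
\end{theorem}

No spectral gap is assumed, and the constant is independent of $q$, $m$ and $n$. It does grow quickly with $h$, and we do not claim that this growth is optimal. For $q=0$ and $\tau_h>\beta_1$, Theorem~\ref{thm:main} is the better result.

For single-topic documents the ratio can be expressed through the non-uniformity $\Delta_1/\Delta_k$.

\begin{theorem}\label{thm:root}
Suppose the documents are single-topic, with $k\ge2$ nonempty topics. Run IRR for $k$ steps.

(a) Let $\X$ be a $k$-dimensional subspace within distance $\eta$ of every document. Let $a_t$ be the mean of $P_\X d_i$ over topic $t$, and suppose $\delta=s_k([a_1\cdots a_k])>0$. Then
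$$\|\sin\Theta(\Xirr,\X)\|\le\frac{(c_k+1)\sqrt k}{\delta}\cdot\eta\,\Big(\frac{\Delta_1}{\Delta_k}\Big)^{1/(q+1)}.$$

(b) If $\eopt<\Delta_k^2$, then $\Xopt$ has dimension $k$, and (a) applies to it with $\delta^2\ge1-\eopt/\Delta_k^2$.

(c) Take any topic sizes $(n_1,n_k,\dots,n_k)$ with $n_1$ even, and any $\eta\in(0,1)$ with $\eta\,(\Delta_1/\Delta_k)^{1/(q+1)}>1$. There is a matrix $D$ with $\eopt=0$ and every document within $\eta$ of $\Xopt$, for which $\|\sin\Theta(\Xirr,\Xopt)\|=1$.
\end{theorem}

Thus, for fixed $k$ and $\delta=1$, the per-document noise that IRR tolerates is of order exactly $(\Delta_k/\Delta_1)^{1/(q+1)}$. For LSI this is $\Delta_k/\Delta_1$. Choosing $q+1\ge\log_2(\Delta_1/\Delta_k)$ makes the bound in (a) independent of the non-uniformity. By (c), at a fixed noise level no slower order of growth of $q$ can suffice.

\subsection{Related work: subspace approximation}

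We know of no earlier angle bound for IRR with $0<q<\infty$. Choosing the longest residual at each step, which loosely corresponds to $q=\infty$, gives the successive projection algorithm analyzed by Gillis and Vavasis \cite{GV}. Minimizing $\err_p$ is known as $\ell_p$ subspace approximation. Other algorithms have been designed for it, using convex programming \cite{DTV} or greedy least squares \cite{IK}, and the former has a much better approximation factor than $c_h$. The point of Theorem~\ref{thm:irr} is that IRR, unmodified, approximates this objective. Its proof adapts a device used by Shyamalkumar and Varadarajan \cite{SV}: the comparison subspace is rotated to contain each new direction in turn.

\section{Conclusion}

We have obtained two results. First, under the hypothesis of Ando and Lee, we have determined exactly which angles LSI can make with the optimum subspace, given the signal and noise spectra. Second, we have proved that IRR reduces the effect of non-uniformity to its $(q+1)$th root, and that it does no better in the worst case. The best dependence of the IRR bound on the number of topics remains open.

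\appendix
\section{Appendix}

We need one lemma. It is a standard ingredient of $\tan2\Theta$ theorems \cite{DK,MS,GKMV}, and we include its short proof.

\begin{lemma}\label{lem:sign}
Let $H$ be symmetric. Suppose $x^THx>\gamma|x|^2$ for all nonzero $x\in\X$, and $y^THy<\gamma|y|^2$ for all nonzero $y\in\X^\perp$. Put $J=P_\X-P_{\X^\perp}$.

(i) If $Hv=\lambda v$ and $v\ne0$, then $(\lambda-\gamma)\,v^TJv>0$.

(ii) If $\W$ is spanned by eigenvectors of $H$ with eigenvalues above $\gamma$, then $w^TJw>0$ for all nonzero $w\in\W$.
\end{lemma}

\begin{proof}
Let $H'=H-\gamma I$. For nonzero $v=x+y$ with $x\in\X$ and $y\in\X^\perp$, we have $(Jv)^TH'v=x^TH'x-y^TH'y>0$. This gives (i). For (ii), let $w\in\W$ be an eigenvector of the compression of $J$ to $\W$, with eigenvalue $\mu$. Since $H'w\in\W$, we get $0<(Jw)^TH'w=\mu\,w^TH'w$. Hence $\mu>0$, and the compression is positive definite.
\end{proof}

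\paragraph{Notational conventions}
For positive definite $A$ and $B$, let $\lambda_i(A;B)=s_i(B^{-1/2}A^{1/2})^2$. By the Courant--Fischer theorem,
\begin{equation}\label{eq:CF}
\lambda_i(A;B)=\max_{\dim\V=i}\ \min_{0\ne v\in\V}\frac{v^TAv}{v^TBv}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}

The plan is to construct three positive definite matrices $K_-\prec K\prec K_+$. The ratio of $K$ to $K_+$ is bounded by the noise, and the ratio of $K_-$ to $K$ by the inverse signal. The ratio of $K_-$ to $K_+$ dominates the tangents.

\paragraph{Step 1: Principal vectors.}
Scaling $D$ changes neither the angles nor $Z(\Gamma)$, so assume $\beta_1<1<\tau_h$. Let $H=DD^T$. Its compressions to $\X$ and $\X^\perp$ have eigenvalues $\tau_i^2$ and $\beta_i^2$. By Courant--Fischer, $s_h(D)\ge\tau_h>1>\beta_1\ge s_{h+1}(D)$. So $\Xlsi$ is unique, being the span of the eigenvectors of $H$ with eigenvalues above $1$. By Lemma~\ref{lem:sign}(ii), each nonzero $w\in\Xlsi$ has $|P_\X w|>|P_{\X^\perp}w|$. Hence all $\theta_i<\pi/4$.

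Let $g$ be the number of nonzero angles. If $g=0$, take $\Gamma=0$. Otherwise, the principal vectors provide orthonormal $x_1,\dots,x_g\in\X$ and $y_1,\dots,y_g\in\X^\perp$ such that
$$u_i=\cos\theta_i\,x_i+\sin\theta_i\,y_i\in\Xlsi,\qquad
w_i=-\sin\theta_i\,x_i+\cos\theta_i\,y_i\in\Xlsi^\perp.$$
Write $t_i=\tan\theta_i$, and define the $g$-by-$g$ matrices $T=\diag(t_i)$, $C=\diag(\cos\theta_i)$ and
$$M=[x_i^THx_j],\quad N=[y_i^THy_j],\quad \Lambda_1=[u_i^THu_j]\succ0,\quad \Lambda_2=[w_i^THw_j]\succeq0.$$
By interlacing, $M\succ I\succ N$, and for $i\le g$,
\begin{equation}\label{eq:interlace}
s_i(N)\le\beta_i^2,\qquad s_i(M^{-1})\le\tau_{h+1-i}^{-2}.
\end{equation}

\paragraph{Step 2: The three matrices.}
We have $x_i=\cos\theta_i\,u_i-\sin\theta_i\,w_i$ and $y_i=\sin\theta_i\,u_i+\cos\theta_i\,w_i$. Also $u_i^THw_j=0$, because $\Xlsi$ is invariant under $H$. With $K=TC\Lambda_1CT\succ0$ and $L=C\Lambda_2C\succeq0$, it follows that
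$$N=K+L,\qquad TMT=K+T^2LT^2.$$
In particular $L\prec I$. Define
$$K_+=I-L,\qquad K_-=T^2-T^2LT^2=T(I-TLT)T\succ0.$$
Then $K_+-K=I-N\succ0$ and $K-K_-=T(M-I)T\succ0$.

\paragraph{Step 3: Two upper bounds.}
A positive fraction below $1$ does not decrease when the same nonnegative number is added to its numerator and denominator. Adding $v^TLv$ in the first case below, and $v^TT^2LT^2v$ in the second, we get for $v\ne0$
$$\frac{v^TKv}{v^TK_+v}\le\frac{v^TNv}{v^Tv},\qquad
\frac{v^TK_-v}{v^TKv}\le\frac{(Tv)^T(Tv)}{(Tv)^TM(Tv)}.$$
Since $T$ is invertible, \eqref{eq:CF} and \eqref{eq:interlace} give
\begin{equation}\label{eq:upper}
\lambda_i(K;K_+)\le\beta_i^2,\qquad\lambda_i(K_-;K)\le\tau_{h+1-i}^{-2}.
\end{equation}

\paragraph{Step 4: A lower bound.}
Fix $i\le g$ and let $\mu=t_i^2\in(0,1)$. Let $v$ be supported on the first $i$ coordinates, and put $z=(T^2-\mu I)v$. Then $T^2v$ is the convex combination $\mu v+(1-\mu)\frac{z}{1-\mu}$. The quadratic form of $L$ is convex, so
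\begin{align*}
v^TT^2LT^2v&\le\mu\,v^TLv+\frac{z^TLz}{1-\mu}\\
&\le\mu\,v^TLv+\frac{|z|^2}{1-\mu}\\
&\le\mu\,v^TLv+v^T(T^2-\mu I)v.
\end{align*}
The second line uses $L\prec I$. The third uses $0\le t_j^2-\mu\le1-\mu$ for $j\le i$. Rearranging gives $v^TK_-v\ge\mu\,v^TK_+v$ on an $i$-dimensional subspace. By \eqref{eq:CF},
\begin{equation}\label{eq:lower}
\lambda_i(K_-;K_+)\ge t_i^2.
\end{equation}

\paragraph{Step 5: The contraction.}
Let $F=K_+^{-1/2}K^{1/2}$ and $G=K^{-1/2}K_-^{1/2}$, so that $FG=K_+^{-1/2}K_-^{1/2}$. Inequalities \eqref{eq:upper} and \eqref{eq:lower} say that
$$s_i(F)\le\beta_i,\qquad s_i(G)\le\tau_{h+1-i}^{-1},\qquad s_i(FG)\ge t_i.$$
By the SVD of $FG$, there is a contraction $Q$ with $s_i(QFG)=t_i$ for all $i\le g$. Replace $F$ by $QF$, which does not increase its singular values, and pad $F$ and $G$ with zeros to size $h$-by-$h$. Their SVDs can now be written as
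$$F=O_1\diag(\beta_1,\dots,\beta_h)\,\Gamma_1,\qquad G=\Gamma_2\diag(\tau_h^{-1},\dots,\tau_1^{-1})\,O_2,$$
with $O_1,O_2$ orthogonal and $\Gamma_1,\Gamma_2$ contractions. Thus $FG=O_1Z(\Gamma_1\Gamma_2)O_2$, and $\Gamma=\Gamma_1\Gamma_2$ has the required property. \qed

\subsection{Proof of Theorem \ref{thm:converse}}

Let $M=\diag(\tau_h^2,\dots,\tau_1^2)$ and $N=\diag(\beta_1^2,\dots,\beta_g^2)$. Make $\Gamma$ into a $g$-by-$h$ matrix $\Gamma'$ by deleting its last rows or appending zero rows. Put $T=N^{1/2}\Gamma'M^{-1/2}$. Then $T$ has the same nonzero singular values as $Z(\Gamma)$, and $\|T\|\le\beta_1/\tau_h<1$. Also
$$N-TMT^T=N^{1/2}(I-\Gamma'\Gamma'^T)N^{1/2}\succeq0.$$
The series
$$L=\sum_{j\ge0}(TT^T)^j\,(N-TMT^T)\,(TT^T)^j$$
therefore converges to a matrix $L\succeq0$, and $L\succ0$ if $\|\Gamma\|<1$. It satisfies $L-TT^TLTT^T=N-TMT^T$. Set $K=M-T^TLT$ and
$$H=\begin{bmatrix}I\\T\end{bmatrix}K\begin{bmatrix}I\\T\end{bmatrix}^T+\begin{bmatrix}-T^T\\I\end{bmatrix}L\begin{bmatrix}-T^T\\I\end{bmatrix}^T.$$
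The diagonal blocks of $H$ are $K+T^TLT=M$ and $TKT^T+L=N$. So Lemma~\ref{lem:sign} applies, with $\X$ the span of the first $h$ coordinates and any $\gamma\in(\beta_1^2,\tau_h^2)$.

The subspaces $\W=\{(x,Tx)\}$ and $\W^\perp=\{(-T^Ty,y)\}$ are invariant under $H$. As $\|T\|<1$, the form $v^TJv$ is positive definite on $\W$ and negative definite on $\W^\perp$. By Lemma~\ref{lem:sign}(i), the eigenvalues of $H$ lie above $\gamma$ on $\W$ and below $\gamma$ on $\W^\perp$. On $\W^\perp$ they are nonnegative because $L\succeq0$, and positive if $L\succ0$. Hence $H\succeq0$, with $H\succ0$ if $\|\Gamma\|<1$. Its leading $h$-dimensional eigenspace is $\W$, the graph of $T$. The tangents of the angles between $\W$ and $\X$ are the singular values of $T$.

It remains to realize $H$ by documents. Factor $S=A^TA$, where $A\in\mathbb R^{h\times n}$ and $AA^T=M$. Let $D_0=[H^{1/2}\ \ 0]$ have $n$ columns, and let $A_0$ consist of its first $h$ rows. Both $M^{-1/2}A_0$ and $M^{-1/2}A$ have orthonormal rows, so $A_0O=A$ for some orthogonal $O$. Put $D=D_0O$. Then $DD^T=H$ and $D^TP_\X D=A^TA=S$. The noise has singular values $\beta_i$, and $\Xlsi=\W$.

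If $\|\Gamma\|<1$, then $D$ has full row rank. So $\X\subseteq\range(D)$, and $D^TP_\Y D=S$ forces $P_\Y=P_\X$. Thus $\X$ is the unique optimum, $\eopt=0$, and $\evsm=\|\Db^T\Db\|=\beta_1^2$. \qed

\subsection{Proof of Corollary \ref{cor:bounds}}

We use the following facts about $h$-by-$h$ matrices \cite[Sections 3.3 and 3.5]{HJ}, valid for $i+j-1\le h$ and $l\le h$:
$$s_{i+j-1}(FG)\le s_i(F)s_j(G),\qquad\prod_{i\le l}s_i(FG)\le\prod_{i\le l}s_i(F)s_i(G),$$
and $\|FG\|_{ui}\le\|\diag(s_i(F)s_i(G))\|_{ui}$. Apply them to $F=\diag(\beta_1,\dots,\beta_h)\Gamma$ and $G=\diag(\tau_h^{-1},\dots,\tau_1^{-1})$, with $\Gamma$ from Theorem~\ref{thm:main} and $j=l+1-i$. This gives \eqref{eq:each}--\eqref{eq:ui}.

For sharpness, use Theorem~\ref{thm:converse} with $\Gamma=\rho\Pi$, where $\Pi$ is a permutation matrix and $\rho\uparrow1$. Taking $\Pi=I$ gives equality in the limit in \eqref{eq:prod} and \eqref{eq:ui}. If $\Pi$ reverses the first $l$ coordinates, then the $l$ numbers $\beta_i/\tau_{h-l+i}$ are among the singular values of $Z(\Pi)$. So $s_l(Z(\Pi))$ is at least their minimum, which gives equality in the limit in \eqref{eq:each}. \qed

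\subsection{Proof of Theorem \ref{thm:irr}}

Let $\Y_j$ be the span of $b_1,\dots,b_j$. Starting from $\X_0=\X$, we construct $h$-dimensional subspaces $\X_j\supseteq\Y_j$ such that
\begin{equation}\label{eq:step}
\err_p(\X_{j+1})\le\big(1+\sqrt{h-j+1}\,\big)\err_p(\X_j)\qquad(0\le j<h).
\end{equation}
Since necessarily $\X_h=\Xirr$, this will prove the first claim.

Given $\X_j$, let $\V=\X_j\cap\Y_j^\perp$, which has dimension $g=h-j$. Let $r_i=d_i-P_{\Y_j}d_i$ be the current residuals and put $e_i=r_i-P_\V r_i$, so that $|e_i|=\dist(d_i,\X_j)$. Write $b=b_{j+1}\in\Y_j^\perp$. Choose a unit vector $x\in\V$ and $\phi\in[0,\pi/2]$ with $P_\V b=\cos\phi\,x$. Then $b$ is orthogonal to $\V\cap x^\perp$, and we set
$$\X_{j+1}=\Y_{j+1}\oplus(\V\cap x^\perp).$$
Each $d_i$ is the sum of a vector in $\X_{j+1}$ and the vector $(x^Tr_i)x+e_i$. The distance from $x$ to the line through $b$ is $\sin\phi$. Therefore
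\begin{equation}\label{eq:rotate}
\dist(d_i,\X_{j+1})\le|e_i|+|r_i|\sin\phi.
\end{equation}

To bound $\phi$, let $R$ be the rescaled residual matrix, $\sigma=\|R\|>0$, and $E=(I-P_\V)R$. The columns of $E$ are $|r_i|^qe_i$. We have $\sigma b=Rv$ for a unit vector $v$, so $\sigma\sin\phi=|Ev|\le\|E\|_F$. Since $P_\V R$ has rank at most $g$, we also have $\|R\|_F^2\le g\sigma^2+\|E\|_F^2$. Multiplying by $\sin^2\phi$ gives
$$\|R\|_F^2\sin^2\phi\le(g+1)\|E\|_F^2.$$
Put $\rho=(\sum_i|r_i|^p)^{1/p}>0$. Then $\|R\|_F^2=\rho^p$, and H\"older's inequality gives
$$\|E\|_F^2=\sum_i|r_i|^{p-2}|e_i|^2\le\rho^{p-2}\err_p(\X_j)^2.$$
Hence $\rho\sin\phi\le\sqrt{g+1}\,\err_p(\X_j)$. Taking $\ell_p$ norms over $i$ in \eqref{eq:rotate} yields \eqref{eq:step}.

For the second claim, let $\theta$ be the largest angle between $\X$ and $\Xirr$, and assume $\theta>0$. A leading pair of singular vectors of $P_\X(I-P_{\Xirr})$ provides unit vectors $x\in\X$ and $z\perp\Xirr$ with $P_\X z=\sin\theta\,x$. Then
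$$\sin\theta\,|x^Td_i|=|z^Td_i-z^T(d_i-P_\X d_i)|\le\dist(d_i,\Xirr)+\dist(d_i,\X).$$
Taking $\ell_p$ norms gives $\sin\theta\,\sig_p(\X)\le(c_h+1)\err_p(\X)$. \qed

\subsection{Proof of Theorem \ref{thm:root}}

Write $n_t=\Delta_t^2$ and $p=2q+2$.

(a) Since $\delta>0$, the $a_t$ form a basis of $\X$, and $D$ has rank at least $k$. Every unit vector $x\in\X$ satisfies $\sum_t(x^Ta_t)^2\ge\delta^2$. Jensen's inequality, applied first within each topic and then across topics, gives
$$\sum_i|x^Td_i|^p\ge n_k\sum_t|x^Ta_t|^p\ge n_k\,k^{1-p/2}\delta^p.$$
Also $\err_p(\X)^p\le kn_1\eta^p$. So $\err_p(\X)/\sig_p(\X)\le\sqrt k\,(\eta/\delta)(n_1/n_k)^{1/p}$, and Theorem~\ref{thm:irr} finishes the proof.

(b) Let $\Dh=P_{\Xopt}D$, and define the $a_t$ using $\Xopt$. Given $\alpha\in\mathbb R^k$, let $z\in\mathbb R^n$ have entry $\alpha_t/n_t$ at each document of topic $t$. Then $z^TSz=|\alpha|^2$ and $|z|^2\le|\alpha|^2/n_k$, so
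$$\Big|\sum_t\alpha_ta_t\Big|^2=|\Dh z|^2\ge z^TSz-\eopt|z|^2\ge(1-\eopt/n_k)|\alpha|^2.$$
This proves the bound on $\delta$ and shows that $\dim\Xopt\ge k$.

For the reverse inequality, write $S=Q^TQ$, where $Q$ is the $k$-by-$n$ matrix of relevance scores. Since $S\preceq\Dh^T\Dh+\eopt I$, the map $(\Dh z,\sqrt{\eopt}\,z)\mapsto Qz$ is well defined and extends to a contraction $[\Gamma_1\ \Gamma_2]$. Let $\Y\subseteq\Xopt$ be the row space of $\Gamma_1P_{\Xopt}$, which has dimension at most $k$. Then $\Gamma_1P_{\Xopt}=\Gamma_1P_\Y$, so $Q=\Gamma_1P_\Y D+\sqrt{\eopt}\,\Gamma_2$. Therefore $S\preceq D^TP_\Y D+\eopt I$. On the other side, $D^TP_\Y D\preceq\Dh^T\Dh\preceq S+\eopt I$. So $\Y$ also achieves the optimum error, and the tie-breaking rule gives $\dim\Xopt\le k$.

(c) The hypothesis says that $n_1\eta^p>n_k$. Let $x_1,\dots,x_k,y$ be an orthonormal basis of $\mathbb R^{k+1}$. Let half the documents of topic $1$ be $x_1+\eta y$ and the other half $x_1-\eta y$. For $t\ge2$, let all documents of topic $t$ be $x_t$. Projection onto the span of the $x_t$ reproduces $S$ exactly, and $D$ has full row rank. So this span is the unique optimum, with $\eopt=0$.

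In the first step of IRR, $RR^T$ is diagonal in our basis. Its entries are $n_1(1+\eta^2)^q$ for $x_1$, $n_1(1+\eta^2)^q\eta^2$ for $y$, and $n_k$ for the other $x_t$. Hence $b_1=\pm x_1$. In the second step, $RR^T$ is again diagonal, with entries $0$, $n_1\eta^p$ and $n_k$ respectively. Hence $b_2=\pm y$, which is orthogonal to $\Xopt$. \qed

\end{document}
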